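\documentclass[onecolumn,draftclsnofoot,11pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\deq}{\triangleq}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}

\title{\huge Computing sum of sources over CQ-MAC without tilting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a function of two memoryless classical sources over a classical-quantum multiple access channel (CQ-MAC) with finite alphabets and a finite-dimensional output. Sohail, Atif, Pradhan and Padakandla gave sufficient conditions for this task by joining coset codes to unstructured codes and decoding them with Sen's tilting, smoothing and augmentation. We give a short, self-contained proof of their results. We achieve their entire 4-to-3 rate region, for arbitrarily distributed messages, and show that the function can be recovered whenever their source region meets the interior of their channel region. The simultaneous decoder is the ordinary square-root measurement. Its error probability is at most the trace norm of the off-diagonal part of a Gram matrix, so the triangle inequality can take the place of the union bound over error patterns. No quantum joint typicality lemma is needed.
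\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the computation of a function of distributed sources over a classical-quantum multiple access channel (CQ-MAC). Two senders observe the two components of an independent and identically distributed (IID) sequence with single-letter law $\mathbb{W}_{S_1S_2}$. For each source symbol they may use the channel once, and inputs $(x_1,x_2)$ leave the receiver with a quantum state $\rho_{x_1x_2}$. The receiver wants the sequence of values $f(S_1,S_2)$. The question is for which sources, functions and channels the error probability can be made to vanish.

One solution is to deliver both sources, using the codes of Slepian and Wolf \cite{SW} and Winter \cite{WinterMAC}. K\"orner and Marton \cite{KM} showed that linear codes can deliver a sum at lower rates. Their idea was carried to classical channels in \cite{NG,PP} and to the CQ-MAC in \cite{HV,APP}. Neither approach dominates the other, and Ahlswede and Han \cite{AH} combined the two for source coding. Sohail, Atif, Pradhan and Padakandla \cite{SAPP} obtained the corresponding combination for the CQ-MAC. Its core is \emph{4-to-3 decoding}: four messages are sent, and the receiver recovers the sum of the first two together with each of the other two.

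Two things make the analysis in \cite{SAPP} long. First, a decoder for three items faces seven error patterns, and the tests that exclude them do not commute. For independent codebooks this obstacle was the subject of a conjecture of Fawzi \emph{et al.}\ \cite{FHSSW}, and Sen \cite{Sen} overcame it by tilting, smoothing and augmentation. His method is used in \cite{SAPP} and in later work on coset codes \cite{GP}. The simplest treatment of simultaneous decoding that we know is the recent one of Wilde \cite{Wilde}. It attaches auxiliary labels to the states, chooses a test for each error pattern, combines the tests through a geometric estimate on tilted subspaces, and finally removes the labels. Second, the codewords of a coset code are dependent, and the encoders select among them. This dependence has to be tracked in each of the seven error terms.

We remove the first difficulty by never combining tests. The error probability of the square-root measurement can be read off from the square root of a Gram matrix \cite{HJSWW,Montanaro}. By the Powers--St{\o}rmer inequality \cite{PS}, it is at most the trace norm of the off-diagonal part of the Gram matrix itself. That part is a \emph{sum} over error patterns. The triangle inequality separates the patterns, and each is then bounded by truncating two spectra and computing a second moment. The expansion over subsets, followed by a separate truncation of each term, is the telescoping argument that Colomer and Winter \cite{CW} and Cheng, Gao and Berta \cite{CGB} introduced for decoupling and convex splitting. Renes's duality between privacy amplification and compression \cite{Renes} suggests that it should bear on decoding too. Its application to the Gram matrix is the step we believe to be new. The outcome, Proposition~\ref{prop:dec}, is a theorem on distributed compression with quantum side information. Its rate conditions are known \cite{WinterThesis,DW}, and they have been attained with simultaneous decoders by means of tilting \cite{SalekWinter,Wilde}.

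We remove the second difficulty by a known reduction of channel coding to source coding, used for quantum outputs in \cite{WinterThesis,RR,Chou}. We follow the form given by Yassaee, Aref and Gohari \cite{YAG} and Muramatsu \cite{Muramatsu}, in which an encoder samples a sequence with prescribed hash values. (A related likelihood encoder for quantum channels appears in \cite{GPbinning}.) Here two of the senders share a linear hash. The leftover hash lemma \cite{ILL} then lets us treat all channel inputs as IID before the quantum analysis begins.

The contribution is thus a simpler proof of the two theorems of \cite{SAPP}, stated below as Theorems~\ref{thm:4to3} and~\ref{thm:function}. The second asks that the source region meet the interior of the channel region; Remark~\ref{rem:hyp} relates this to the wording in \cite{SAPP}. Both theorems, including the Ahlswede--Han source code that the second one needs, follow from two propositions proved in the Appendix. No coding theorem is assumed.

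\section{Preliminaries and Notation}
\label{sec:prelim}

\noindent\textbf{Notation:} All alphabets are finite, all Hilbert spaces are finite-dimensional, and logarithms have base $2$. We write $[n]=\{1,\dots,n\}$ and $Y_J=(Y_i)_{i\in J}$, and we underline tuples. The number $q$ is prime, $\oplus$ and $\ominus$ are addition and subtraction over $\Fq$, and $\mathrm{c.c.}$ is the closed convex hull. The trace norm is $\|\cdot\|_1$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$. Inverses are taken on supports. To draw from a PMF \emph{subject to} a constraint is to draw from the conditional PMF; if the constraint has probability zero, a fixed arbitrary value is returned.

A random map $F$ with values in $\Fq^k$, $k\ge0$, is \emph{two-universal} if $\Pr\{F(y)=F(y')\}\le q^{-k}$ whenever $y\ne y'$. A uniformly random function is two-universal, and so is a uniformly random linear map on $\Fq^n$. If $F$ and $L$ are independent and two-universal, then $(F,L)\colon y\mapsto(F(y),L(y))$ is two-universal.

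We use the following elementary facts.
\begin{itemize}
\item[(F1)] $\|AA'\|_1\le\|A\|_2\|A'\|_2$ and $\|A\|_1\le\sqrt{\rank A}\,\|A\|_2$.
\item[(F2)] A pinching $A\mapsto\sum_cP_cAP_c$, where the $P_c$ are orthogonal projectors summing to $I$, does not increase the trace norm.
\item[(F3)] If $\tau$ is a state with entropy $H$ and $\delta>0$, the sum of the eigenvalues of $\tau^{\otimes n}$ outside $[2^{-n(H+\delta)},2^{-n(H-\delta)}]$ tends to $0$. This is the weak law of large numbers.
\end{itemize}

A two-user CQ-MAC $\mcl N_2$ is a family of states $\rho_{x_1x_2}$ on a space $\mcl H_Z$, indexed by $\mcl X_1\times\mcl X_2$. It is used without memory, so $\rho_{x_1^nx_2^n}=\bigotimes_{t=1}^n\rho_{x_{1t}x_{2t}}$. The sources $(S_1^n,S_2^n)$ are IID with PMF $\mathbb W_{S_1S_2}$, and $f\colon\mcl S_1\times\mcl S_2\to\mcl R$ is applied to sequences letter by letter.

\begin{definition}
The function $f$ is \emph{reconstructible} over $\mcl N_2$ if for each $n$ there are maps $e_j\colon\mcl S_j^n\to\mcl X_j^n$, $j\in[2]$, and a POVM $\{\lambda_{r^n}:r^n\in\mcl R^n\}$ on $\mcl H_Z^{\otimes n}$ such that
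\[
\lim_{n\to\infty}\EE\,\Tr\big(\lambda_{f(S_1^n,S_2^n)}\,\rho_{e_1(S_1^n)e_2(S_2^n)}\big)=1 .
\]
\end{definition}

\section{Main Results}
\label{sec:main}

The definitions in this section are those of \cite{SAPP}, with the rate called $R$ there written as $R_0$. We state the channel coding theorem first, since the theorem on function computation is built on it.

\subsection{4-to-3 decoding over CQ-MAC}

A four-user CQ-MAC $\mcl N_4$ is a family of states $\rho_{v_1v_2u_1u_2}$ on $\mcl H_Z$, with $v_j\in\Fq$ and $u_j\in\mcl U_j$.

\begin{definition}
\label{def:ach}
A 4-to-3 code of block-length $n$ and message lengths $(l_0,l_1,l_2)$ assigns, for $j\in[2]$, a codeword $v_j^n(m_j)$ to each $m_j\in\Fq^{l_0}$ and a codeword $u_j^n(m_{j+2})$ to each $m_{j+2}\in\Fq^{l_j}$. Its decoder is a POVM on $\mcl H_Z^{\otimes n}$, which errs unless it returns $(m_1\oplus m_2,m_3,m_4)$. A positive triple $(R_0,R_1,R_2)$ is \emph{achievable} if, for all lengths $l_i=l_i(n)$ with
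\begin{equation}
\label{eq:lengths}
\limsup_{n\to\infty}\frac{l_i}{n}\log q<R_i,\qquad i=0,1,2,
\end{equation}
and every sequence of joint PMFs of the four messages, there are codes whose average error probability tends to $0$.
\end{definition}

\begin{definition}
\label{def:region}
Let the inputs of $\mcl N_4$ have a product PMF $p=p_{V_1}p_{V_2}p_{U_1}p_{U_2}$, let $V=V_1\oplus V_2$, and let $\sigma$ be the joint classical-quantum state of these variables and the output $Z$. Put $(Y_0,Y_1,Y_2)\deq(V,U_1,U_2)$ and $I_{\max}\deq\max_{j}I(V_j;V)$. The set $\mathscr R(p)\subset\mathbb R^3$ is defined by the seven inequalities
\begin{equation}
\label{eq:region}
\sum_{i\in J}R_i\le I(Y_J;Z|Y_{J^c})_\sigma-\mathbf 1_{\{0\in J\}}\,I_{\max},
\qquad\emptyset\ne J\subseteq\{0,1,2\}.
\end{equation}
Set $\mathscr R(\mcl N_4,q)\deq\mathrm{c.c.}\bigcup_p\mathscr R(p)$.
\end{definition}

We allow negative coordinates in $\mathscr R(p)$, which can only enlarge $\mathscr R(\mcl N_4,q)$.

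\begin{theorem}
\label{thm:4to3}
Every positive triple in $\mathscr R(\mcl N_4,q)$ is achievable for 4-to-3 decoding over $\mcl N_4$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof1}.
\end{proof}

\begin{remark}
Eliminating the parameter $k$ from the constraints printed in \cite[Propositions 3 and 5]{SAPP} gives \eqref{eq:region} with each right-hand side lowered by $|H(V_1)-H(V_2)|$. The proof below incurs no such loss.
\end{remark}

\subsection{Decoding an arbitrary function over CQ-MAC $\mcl N_2$}

\begin{definition}
An \emph{embedding} of $f$ in $\Fq$ consists of maps $h_j\colon\mcl S_j\to\Fq$ and $g\colon\Fq\to\mcl R$ such that $f(S_1,S_2)=g(S)$ with probability one, where $S\deq h_1(S_1)\oplus h_2(S_2)$.
\end{definition}

Every $f$ has an embedding once $q\ge|\mcl S_1||\mcl S_2|$: number the letters of each alphabet from $0$, and take $h_1(s_1)=s_1$ and $h_2(s_2)=|\mcl S_1|s_2$.

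\begin{definition}
Fix an embedding of $f$ in $\Fq$. For a PMF $p=\mathbb W_{S_1S_2}\,p_Q\,p_{W_1|S_1Q}\,p_{W_2|S_2Q}$, let $\mathscr R_S(p)$ be the set of triples with
\begin{equation}
\label{eq:source}
\begin{aligned}
R_0&\ge H(S|W_1W_2Q), & R_1&\ge I(S_1;W_1|W_2Q),\\
R_1+R_2&\ge I(S_1S_2;W_1W_2|Q),\qquad & R_2&\ge I(S_2;W_2|W_1Q).
\end{aligned}
\end{equation}
The \emph{source region} is $\mathscr R_s\deq\mathrm{c.c.}\bigcup_p\mathscr R_S(p)$.
\end{definition}

\begin{definition}
Alphabets $\mcl U_j$ and conditional PMFs $p_{X_j|U_jV_j}$, with $V_j$ ranging over $\Fq$, induce from $\mcl N_2$ the four-user channel
\begin{equation}
\label{eq:induced}
\rho_{v_1v_2u_1u_2}=\sum_{x_1,x_2}p_{X_1|U_1V_1}(x_1|u_1v_1)\,p_{X_2|U_2V_2}(x_2|u_2v_2)\,\rho_{x_1x_2}.
\end{equation}
The \emph{channel region} is $\mathscr R_c\deq\mathrm{c.c.}\bigcup\mathscr R(\mcl N_4,q)$, the union being over all induced channels $\mcl N_4$.
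\end{definition}

\begin{theorem}
\label{thm:function}
Suppose that, for some prime $q$ and some embedding of $f$ in $\Fq$, the region $\mathscr R_s$ meets the interior of $\mathscr R_c$. Equivalently, suppose there are $\ul R\in\mathscr R_s$ and $\ul R'\in\mathscr R_c$ with $R_i<R_i'$ for $i=0,1,2$. Then $f$ is reconstructible over $\mcl N_2$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof2}.
\end{proof}

\begin{remark}
\label{rem:hyp}
The hypothesis printed in \cite[Theorem 2]{SAPP} is $\mathscr R_s\subset\mathscr R_c$. It implies ours, because $\mathscr R_s$ is nonempty and is closed under increasing coordinates. Since $\mathscr R_c$ is bounded above, the inclusion cannot be meant literally, and \cite[Example 1]{SAPP} applies the theorem to regions that overlap. Theorem~\ref{thm:function} is this stronger, intended form.
\end{remark}

\subsection{Example}

A common boundary point of the two regions is not enough for the conclusion of Theorem~\ref{thm:function}.

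\begin{example}
Let $\mcl N_2$ have binary inputs and deliver their modulo-two sum as a classical bit. Let $S_2$ be constant, let $S_1$ have full support on $\mathbb F_3$ with $H(S_1)=1$, and take $f(S_1,S_2)=S=S_1$ with $q=3$. The choice $W_1=S_1$, with $W_2$ and $Q$ constant, gives $(0,1,0)\in\mathscr R_s$. A uniform bit $X_1=U_1$, with all other inputs constant, gives $(0,1,0)\in\mathscr R_c$. The receiver sees only $n$ bits, so its success probability is at most the probability of the $2^n$ likeliest source sequences. This is at most
\[
\Pr\{-\log p_{S_1}^n(S_1^n)\le n+n^{1/4}\}+2^{-n^{1/4}},
\]
which tends to $1/2$ by the central limit theorem, as $S_1$ is not uniform. Hence $f$ is not reconstructible.
\end{example}

\section{Proof of Theorem \ref{thm:4to3}}
\label{sec:proof1}

Fix a positive $\ul R\in\mathscr R(\mcl N_4,q)$ and lengths satisfying \eqref{eq:lengths}. We first rewrite the region in terms of entropies. Under a product PMF the variables $V,U_1,U_2$ are independent, so
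\begin{equation}
\label{eq:identities}
I(Y_J;Z|Y_{J^c})=\sum_{i\in J}H(Y_i)-H(Y_J|Y_{J^c}Z),
\qquad I_{\max}=H(V)-\min_jH(V_j),
\end{equation}
where the second identity uses $H(V|V_1)=H(V_2)$ and $H(V|V_2)=H(V_1)$.

As \eqref{eq:lengths} is strict, we may move $\ul R$ slightly and assume that it is a finite convex combination of points from sets $\mathscr R(p^{(t)})$. Let $Q$ be distributed according to the weights, let the inputs have PMF $p^{(t)}$ given $Q=t$, and include $Q$ in $\sigma$. Put $\kappa_0\deq\min_jH(V_j|Q)$ and $\kappa_j\deq H(U_j|Q)$ for $j\in[2]$. Substitute \eqref{eq:identities} in \eqref{eq:region} and average over $t$. Since an average of minima is at most the minimum of the averages,
\begin{equation}
\label{eq:SWform}
\sum_{i\in J}(\kappa_i-R_i)\ge H(Y_J|Y_{J^c}ZQ)_\sigma\ge0,\qquad\emptyset\ne J\subseteq\{0,1,2\}.
\end{equation}
Choose $\eta>0$ smaller than the three gaps in \eqref{eq:lengths}, and set $k_i\deq\lceil n(\kappa_i-R_i+\eta)/\log q\rceil$. Then, for all $i$ and all nonempty $J$,
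\begin{align}
\limsup_{n\to\infty}\frac{k_i+l_i}{n}\log q&<\kappa_i,\label{eq:encrate}\\
\lim_{n\to\infty}\sum_{i\in J}\frac{k_i}{n}\log q&>H(Y_J|Y_{J^c}ZQ)_\sigma.\label{eq:decrate}
\end{align}

\noindent\textbf{Encoding:} All parties know a sequence $Q^n$, linear maps $F_0\colon\Fq^n\to\Fq^{k_0}$ and $L_0\colon\Fq^n\to\Fq^{l_0}$, and maps $F_j\colon\mcl U_j^n\to\Fq^{k_j}$ and $L_j\colon\mcl U_j^n\to\Fq^{l_j}$ for $j\in[2]$. They also know vectors $C_a,D_a$, $a\in[4]$, of the lengths required below. For $j\in[2]$ and every message, draw independently
\begin{align*}
V_j^n(m_j)&\ \text{ from }p^n_{V_j|Q}(\cdot|Q^n)\ \text{ subject to }\ (F_0,L_0)(V_j^n)=(C_j,\,D_j\oplus m_j),\\
U_j^n(m_{j+2})&\ \text{ from }p^n_{U_j|Q}(\cdot|Q^n)\ \text{ subject to }\ (F_j,L_j)(U_j^n)=(C_{j+2},\,D_{j+2}\oplus m_{j+2}).
\end{align*}
The first line describes a pair of nested coset codes by their parity checks.

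\noindent\textbf{Decoding:} The receiver applies the measurement constructed next, with side information $B^n=Z^nQ^n$, maps $(F_0,F_1,F_2)$ and hash values $(C_1\oplus C_2,C_3,C_4)$. Since $Q^n$ is known, this is a POVM on $\mcl H_Z^{\otimes n}$. From the outcome $(\hat V^n,\hat U_1^n,\hat U_2^n)$ it computes
\begin{equation}
\label{eq:output}
\big(L_0(\hat V^n)\ominus D_1\ominus D_2,\ \ L_1(\hat U_1^n)\ominus D_3,\ \ L_2(\hat U_2^n)\ominus D_4\big).
\end{equation}

\noindent\textbf{POVM construction:} We describe the measurement in general, because Section~\ref{sec:proof2} uses it again. Let $\tau$ be a joint state of finitely many classical variables $Y_i$, $i\in\mcl I$, and a quantum system $B$. Write
\[
\tau^{\otimes n}=\sum_y\ketbra{y}{y}\otimes\omega_y ,
\]
where $y=(y_i)_{i\in\mcl I}$ runs over tuples of sequences $y_i\in\mcl Y_i^n$, and $\Tr\omega_y$ is the probability of $y$. For a set $\mcl A$ of tuples put $\omega_{\mcl A}\deq\sum_{y\in\mcl A}\omega_y$. Maps $F_i\colon\mcl Y_i^n\to\Fq^{k_i}$ and hash values $c_i$ determine a \emph{bin} $\mcl B=\{y:F_i(y_i)=c_i\text{ for all }i\}$. Its square-root measurement is
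\begin{equation}
\label{eq:srm}
\lambda_y\deq\omega_{\mcl B}^{-1/2}\,\omega_y\,\omega_{\mcl B}^{-1/2},\qquad y\in\mcl B,
\end{equation}
with the remainder $I-\sum_{y\in\mcl B}\lambda_y$ assigned to an arbitrary outcome.

\begin{prop}
\label{prop:dec}
Let the maps $F_i$ be two-universal and independent of one another and of the source $\tau^{\otimes n}$. Suppose that
\[
\liminf_{n\to\infty}\sum_{i\in J}\frac{k_i}{n}\log q>H(Y_J|Y_{J^c}B)_\tau\qquad\text{for all }\emptyset\ne J\subseteq\mcl I .
\]
Then the measurement \eqref{eq:srm} with $c_i=F_i(Y_i^n)$, applied to $B^n$, returns $(Y_i^n)_{i\in\mcl I}$ with probability tending to $1$, the probability being averaged over the maps.
\end{prop}
\begin{proof}
See Appendix~\ref{app:dec}.
\end{proof}

\noindent\textbf{Distribution of the random code:} The sequence $Q^n$ is IID with PMF $p_Q$. The maps $F_0,L_0$ are uniform among linear maps, the maps $F_1,L_1,F_2,L_2$ are uniform among all functions, and the vectors $C_a,D_a$ are uniform. All of these are independent.

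\noindent\textbf{Error analysis:} The following form of the leftover hash lemma lets us reverse the order in which a codeword and its hash value are generated.

\begin{prop}
\label{prop:enc}
Let $p_{EY}$ be a PMF, let $E^n$ be IID with PMF $p_E$, and let $F\colon\mcl Y^n\to\Fq^k$ be two-universal and independent of $E^n$. Given $(F,E^n)$, generate a pair $(T,Y^n)$ by one of two rules.
\begin{itemize}
\item[(i)] Draw $T$ uniformly from $\Fq^k$, then draw $Y^n$ from $p^n_{Y|E}(\cdot|E^n)$ subject to $F(Y^n)=T$.
\item[(ii)] Draw $Y^n$ from $p^n_{Y|E}(\cdot|E^n)$, then set $T=F(Y^n)$.
\end{itemize}
Let $\Delta(F,E^n)$ be the total variation distance between the two conditional laws. If $\limsup_n\frac kn\log q<H(Y|E)$, or if $k=0$ for all $n$, then $\EE\,\Delta(F,E^n)\to0$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:enc}.
\end{proof}

Fix the messages $\ul m$ and put $T_a\deq(C_a,D_a\oplus m_a)$. The error probability of the random code is the mean of a $[0,1]$-valued function of $Q^n$, the six maps, and the four pairs
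\[
(T_1,V_1^n),\quad(T_2,V_2^n),\quad(T_3,U_1^n),\quad(T_4,U_2^n),
\]
in which the codewords are the transmitted ones. Given $Q^n$ and the maps, these pairs are independent, and each follows rule (i) with $E=Q$ and one of the hashes $(F_i,L_i)$. Generate all four independently by rule (ii) instead. The total variation distance between product laws is at most the sum of the distances between the factors. So, by \eqref{eq:encrate} and Proposition~\ref{prop:enc}, the error probability changes by $o(1)$, uniformly in $\ul m$.

After this replacement, $(Q^n,V_1^n,V_2^n,U_1^n,U_2^n)$ is IID and independent of the maps. With $V^n=V_1^n\oplus V_2^n$, the systems $V^nU_1^nU_2^nZ^nQ^n$ are therefore in the state $\sigma_{VU_1U_2ZQ}^{\otimes n}$. By linearity of $F_0$, the hash values used by the receiver are
\[
(C_1\oplus C_2,\,C_3,\,C_4)=\big(F_0(V^n),\,F_1(U_1^n),\,F_2(U_2^n)\big).
\]
This is the setting of Proposition~\ref{prop:dec}, whose hypothesis is \eqref{eq:decrate}. The measurement thus returns $(V^n,U_1^n,U_2^n)$ with a probability that tends to $1$ and does not depend on $\ul m$. When it does, \eqref{eq:output} equals $(m_1\oplus m_2,m_3,m_4)$, by linearity of $L_0$.

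The error probability of the random code therefore tends to $0$ uniformly in $\ul m$. Average it over the given PMF of the messages, and choose a realization of the code that does at least as well as the mean. This proves Theorem~\ref{thm:4to3}.

\section{Proof of Theorem \ref{thm:function}}
\label{sec:proof2}

We concatenate a source code of Ahlswede--Han type \cite{AH} with the code of Theorem~\ref{thm:4to3}.

The union defining $\mathscr R_s$ is already convex, because a mixing variable can be absorbed into $Q$. So is the union defining $\mathscr R_c$: by taking disjoint unions of the alphabets $\mcl U_j$, any two induced channels become restrictions of a third, whose region is convex and contains both of theirs. Since $R_i<R_i'$ is strict, we may therefore assume that $\ul R\in\mathscr R_S(p)$ for a single $p$ and that $\ul R'\in\mathscr R(\mcl N_4,q)$ for a single induced channel. Choose $\eta>0$ with $R_i+2\eta<R_i'$ for all $i$, and set
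\[
l_i\deq\Big\lceil\frac{n(R_i+2\eta)}{\log q}\Big\rceil,\quad i=0,1,2,
\qquad
k_j\deq\Big\lfloor\frac{n\max\{H(W_j|S_jQ)-\eta,\,0\}}{\log q}\Big\rfloor,\quad j\in[2].
\]

\noindent\textbf{Source code:} Choose independently an IID sequence $Q^n$, a uniform linear map $L_0\colon\Fq^n\to\Fq^{l_0}$, uniform functions $F_j\colon\mcl W_j^n\to\Fq^{k_j}$ and $L_j\colon\mcl W_j^n\to\Fq^{l_j}$, and uniform vectors $C_j\in\Fq^{k_j}$. Sender $j$ draws $W_j^n$ from $p^n_{W_j|S_jQ}(\cdot|S_j^n,Q^n)$ subject to $F_j(W_j^n)=C_j$, and forms the messages
\[
M_j\deq L_0\big(h_j(S_j^n)\big),\qquad M_{j+2}\deq L_j(W_j^n).
\]
Note that $M_1\oplus M_2=L_0(S^n)$. Given $(M_1\oplus M_2,M_3,M_4)$, the source decoder applies \eqref{eq:srm} with $(Y_0,Y_1,Y_2)=(S,W_1,W_2)$ and $B=Q$. It uses the hashes $L_0$, $(F_1,L_1)$, $(F_2,L_2)$ and the values $M_1\oplus M_2$, $(C_1,M_3)$, $(C_2,M_4)$, and it outputs $g(\hat S^n)$.

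Condition on $(S_1^n,S_2^n,Q^n)$ and the maps. As in Section~\ref{sec:proof1}, Proposition~\ref{prop:enc}, now with $E=(S_j,Q)$, lets us generate the two pairs $(C_j,W_j^n)$ by rule (ii) at a cost of $o(1)$ in error probability. Then $(S^n,W_1^n,W_2^n,Q^n)$ is IID and independent of the maps, and the decoder holds the true hash values.

It remains to check the hypothesis of Proposition~\ref{prop:dec}. The limiting rates of the three hashes satisfy $r_0>H(S|W_1W_2Q)$ and $r_j>H(W_j|S_jQ)+R_j$. The first inequality is the condition for $J=\{0\}$. For nonempty $K\subseteq[2]$ and $\bar K=[2]\setminus K$, the factorization of $p$ and \eqref{eq:source} give
\[
\sum_{j\in K}r_j>H(W_K|S_KW_{\bar K}Q)+I(S_K;W_K|W_{\bar K}Q)=H(W_K|W_{\bar K}Q).
\]
This implies the condition for $J=K$, since conditioning on $S$ cannot increase entropy. Adding the inequality for $r_0$ gives the condition for $J=K\cup\{0\}$, by the chain rule. Hence the decoder outputs $g(S^n)=f(S_1^n,S_2^n)$ with probability tending to $1$. Fix the random choices of the code, including a value of $W_j^n$ for each $s_j^n$, so that this remains true.

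\noindent\textbf{Channel code:} The messages $M_1,\dots,M_4$ now have a definite joint PMF, and their lengths satisfy \eqref{eq:lengths} with the positive triple $\ul R'$ in place of $\ul R$. Theorem~\ref{thm:4to3} provides codes for $\mcl N_4$ that deliver $(M_1\oplus M_2,M_3,M_4)$ with vanishing error probability. Sender $j$ knows $M_j$ and $M_{j+2}$, and passes their two codewords letter by letter through $p_{X_j|U_jV_j}$. By \eqref{eq:induced}, this simulates $\mcl N_4$ on $\mcl N_2$. The overall error probability is at most the sum of those of the two codes. Each sender's randomized encoder is a mixture of maps $\mcl S_j^n\to\mcl X_j^n$, so some pair of deterministic maps does at least as well. This proves Theorem~\ref{thm:function}.

\appendices

\section{Proof of Propositions}

\subsection{Proof of Proposition \ref{prop:dec}}
\label{app:dec}

We regard operators on the space of $\tau^{\otimes n}$ as block matrices indexed by pairs $(y,y')$. The Gram matrix of the ensemble is
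\[
G\deq\sum_{y,y'}\ketbra{y}{y'}\otimes\sqrt{\omega_y}\sqrt{\omega_{y'}} .
\]
For a set $\mcl A$ of tuples, let $G[\mcl A]$ be the principal submatrix on $\mcl A$ and let $\Phi\deq\sum_{y\in\mcl A}\langle y|\otimes\sqrt{\omega_y}$. Then $G[\mcl A]=\Phi^\dagger\Phi$ and $\omega_{\mcl A}=\Phi\Phi^\dagger$. Consequently,
\begin{equation}
\label{eq:gram}
G[\mcl A]\text{ and }\omega_{\mcl A}\text{ have the same nonzero eigenvalues, and }\sqrt{G[\mcl A]}=\Phi^\dagger\omega_{\mcl A}^{-1/2}\Phi .
\end{equation}
Let $\mcl D_i$ be the pinching that keeps the blocks with $y_i=y_i'$, and let $\mcl P_i$ be the pinching that keeps those with $F_i(y_i)=F_i(y_i')$. All these maps commute. Put
\[
G_F\deq\Big(\prod_{i\in\mcl I}\mcl P_i\Big)(G),\qquad
G_J\deq\Big(\prod_{i\notin J}\mcl D_i\Big)(G),\quad J\subseteq\mcl I .
\]
Thus $G_F$ is the direct sum of the matrices $G[\mcl B]$ over all bins, and $G_\emptyset=\tau^{\otimes n}$. Similarly, $G_J$ is the direct sum of the matrices $G[\mcl A]$ over the sets $\mcl A$ obtained by fixing $y_{J^c}$. By \eqref{eq:gram}, $G_J$ has the same nonzero eigenvalues as $\tau_{Y_{J^c}B}^{\otimes n}$, with multiplicity.

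\subsubsection{The error probability as a trace norm}
Let $\xi(F)$ be the error probability for fixed maps. For $y,y'$ in a common bin $\mcl B$, the $(y,y')$ block of $\sqrt{G_F}$ is $\sqrt{\omega_y}\,\omega_{\mcl B}^{-1/2}\sqrt{\omega_{y'}}$, by \eqref{eq:gram}. Its squared Hilbert--Schmidt norm is $\Tr(\lambda_y\omega_{y'})$, the probability that $y'$ occurs and $y$ is returned. All other blocks vanish. Since $\sqrt{G_\emptyset}$ is block diagonal,
\begin{equation}
\label{eq:err}
\xi(F)=\sum_{y\ne y'}\big\|(\sqrt{G_F})_{yy'}\big\|_2^2
\le\big\|\sqrt{G_F}-\sqrt{G_\emptyset}\big\|_2^2
\le\|G_F-G_\emptyset\|_1 .
\end{equation}
The last step is the Powers--St{\o}rmer inequality \cite{PS}: $\|A_1-A_2\|_2^2\le\|A_1^2-A_2^2\|_1$ for $A_1,A_2\ge0$. To verify it, let $e$ be a unit eigenvector of $A_1-A_2$ with eigenvalue $\mu$. From $A_1^2-A_2^2=A_1(A_1-A_2)+(A_1-A_2)A_2$ we get
\[
|\langle e|A_1^2-A_2^2|e\rangle|=|\mu|\,\langle e|A_1+A_2|e\rangle\ge\mu^2 .
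\]
Now sum over an orthonormal eigenbasis and use (F2).

\subsubsection{Separation of the error patterns}
Put $\Theta_J\deq\prod_{i\in J}(\mcl P_i-\mcl D_i)$. Expanding the product of the maps $\mcl P_i=\mcl D_i+(\mcl P_i-\mcl D_i)$ gives $G_F-G_\emptyset=\sum_{J\ne\emptyset}\Theta_J(G_J)$. The term $\Theta_J(G_J)$ consists of the blocks of $G_F$ for which $y$ and $y'$ differ exactly in the components in $J$. By \eqref{eq:err},
\begin{equation}
\label{eq:union}
\xi(F)\le\sum_{\emptyset\ne J\subseteq\mcl I}\|\Theta_J(G_J)\|_1 .
\end{equation}
For every operator $A$ that does not depend on the maps,
\begin{equation}
\label{eq:theta}
\|\Theta_J(A)\|_1\le2^{|J|}\|A\|_1,\qquad
\EE\|\Theta_J(A)\|_2^2\le\|A\|_2^2\prod_{i\in J}q^{-k_i}.
\end{equation}
The first bound follows from (F2). For the second, $\Theta_J$ keeps the $(y,y')$ block if $y_i\ne y_i'$ and $F_i(y_i)=F_i(y_i')$ for all $i\in J$, and deletes it otherwise. By independence and two-universality, each block is kept with probability at most $\prod_{i\in J}q^{-k_i}$.

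\subsubsection{Analysis of one pattern}
Fix $J\ne\emptyset$ and $\delta>0$. Let $\Pi$ project onto the eigenspaces of $G_\emptyset$ with eigenvalue at least $2^{-n(H(Y_{\mcl I}B)+\delta)}$. Let $G_J'$ be $G_J$ with its eigenvalues above $2^{-n(H(Y_{J^c}B)-\delta)}$ replaced by zero, and put $\tilde G_J\deq\Pi G_J'\Pi$. None of these operators depends on the maps, and
\begin{equation}
\label{eq:trunc}
\rank\Pi\le2^{n(H(Y_{\mcl I}B)+\delta)},\qquad
\|\tilde G_J\|_2^2\le\|G_J'\|_2^2\le2^{-n(H(Y_{J^c}B)-\delta)} .
\end{equation}
Write $\Pi^\perp=I-\Pi$. By (F3), both $\Tr(\Pi^\perp G_\emptyset)$ and $\|G_J-G_J'\|_1$ are at most some $\epsilon_n\to0$. The projector $\Pi$ is block diagonal, and $G_J$ has the same diagonal blocks as $G_\emptyset$. Hence $\|\Pi^\perp\sqrt{G_J}\|_2^2=\Tr(\Pi^\perp G_\emptyset)\le\epsilon_n$. As in the gentle measurement lemma \cite{WinterGentle}, (F1) and $\Tr G_J=1$ now give
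\begin{equation}
\label{eq:gentle}
\|G_J-\tilde G_J\|_1
\le\|\Pi^\perp G_J\|_1+\|\Pi G_J\Pi^\perp\|_1+\|\Pi(G_J-G_J')\Pi\|_1
\le2\sqrt{\epsilon_n}+\epsilon_n .
\end{equation}
Because $\Pi$ is block diagonal and $\Theta_J$ only deletes blocks, $\Theta_J(\tilde G_J)=\Pi\,\Theta_J(G_J')\,\Pi$. Its rank is thus at most $\rank\Pi$, and
\begin{align*}
\EE\|\Theta_J(G_J)\|_1
&\overset{(a)}{\le}2^{|J|}\|G_J-\tilde G_J\|_1+\Big(\rank\Pi\cdot\EE\|\Theta_J(\tilde G_J)\|_2^2\Big)^{1/2}\\
&\overset{(b)}{\le}2^{|J|}\big(2\sqrt{\epsilon_n}+\epsilon_n\big)+\Big(2^{n(H(Y_J|Y_{J^c}B)+2\delta)}\prod_{i\in J}q^{-k_i}\Big)^{1/2}.
\end{align*}
Here $(a)$ uses the first bound in \eqref{eq:theta}, (F1) and Jensen's inequality, and $(b)$ uses \eqref{eq:gentle}, the second bound in \eqref{eq:theta} and \eqref{eq:trunc}. For small enough $\delta$, the hypothesis makes the last line tend to $0$. By \eqref{eq:union}, $\EE\,\xi(F)\to0$. \hfill$\square$

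\subsection{Proof of Proposition \ref{prop:enc}}
\label{app:enc}

This is the usual collision argument \cite{ILL}. The two rules use the same law for $Y^n$ given $T$. So $\Delta(F,e^n)$ is the total variation distance between the uniform PMF on $\Fq^k$ and the image of $p^n_{Y|E}(\cdot|e^n)$ under $F$. It is zero if $k=0$.

Otherwise, choose $\gamma$ with $\limsup_n\frac kn\log q<\gamma<H(Y|E)$. Given $e^n$, let $p'$ be $p^n_{Y|E}(\cdot|e^n)$ with its values above $2^{-n\gamma}$ replaced by zero, and let $s=s(e^n)$ be the total mass of $p'$. The weak law of large numbers gives $\EE\,s(E^n)\to1$. Let $\nu$ be the image of $p'$ under $F$. By two-universality,
\[
\EE_F\sum_{c\in\Fq^k}\big(\nu(c)-sq^{-k}\big)^2
=\EE_F\sum_{c\in\Fq^k}\nu(c)^2-s^2q^{-k}
\le\sum_{y^n}p'(y^n)^2\le2^{-n\gamma}.
\]
The triangle and Cauchy--Schwarz inequalities then give
\[
\EE_F\,\Delta(F,e^n)\le1-s(e^n)+\tfrac12\big(q^k2^{-n\gamma}\big)^{1/2},
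\]
and the mean of the right-hand side over $E^n$ tends to $0$. \hfill$\square$

\end{document}
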